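# Inverting the N-Gram Graph: Exact Recovery of Locally Tree-Like Graphs with Degrees Between 3 and $d$ and Random Attributes from a Large Fixed Vocabulary

Claude

*Autonomous unpublished manuscript*

## Abstract

The N-gram graph represents a molecule by summing element-wise products of vertex embeddings over its walks. These products commute, so the representation records only unordered attribute counts. Its claim to full representation power rests on the unproved premise that such counts typically determine the graph. This paper proves the premise in a model where both the degree and the vocabulary stay bounded. Take any graph on $m$ vertices with degrees between $3$ and $d$ and at most one cycle in each ball of radius $\gamma\log m$. Give the vertices independent uniform attributes from $K$ values, where $K$ is a large constant depending on $d$ and $\gamma$. With probability $1-O(1/m)$, the unordered counts of walks of length at most $2m$ distinguish the result from every non-isomorphic attributed graph, and a randomized polynomial-time algorithm recovers it from the exact counts. This covers almost all $d$-regular graphs with $d\ge3$, for which length $m^{1/(K+1)}$ is shown to be insufficient. The proof combines a rigidity argument for symmetric matrix pencils with Anderson localization over a non-Archimedean field.

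## 1 Introduction

An unsupervised graph representation is computed before the prediction task is known. Whatever it discards is lost to every learner that uses it. So the first thing one would like to know about a representation is whether it discards anything.

The N-gram graph of Liu, Demirel and Liang [1] is a simple representation that competes with trained graph neural networks on molecular benchmarks. Their explanation has two steps. First, compressed sensing [2] shows that the embedding preserves certain count statistics of walks. Second, they assert that the statistics typically determine the graph. The second step is supported only by an example on four vertices.

This step is hardest under two constraints that molecules obey: atoms have few bonds, and there are few atom types. With $K$ types and walks of length at most $T$, there are at most $(T+1)^K$ unordered counts. For fixed $K$, walks of logarithmic length therefore carry only polylogarithmically many bits. Much longer walks revisit vertices many times, and their counts aggregate contributions from all over the graph. This raises the question: *can a large graph of bounded degree, over a bounded vocabulary, be recovered from its N-gram embedding?*

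We show that it can, and in polynomial time, if the graph is locally tree-like with minimum degree three, the attributes are random from a large enough fixed vocabulary, and walks up to twice the number of vertices are counted exactly. Subject to these conditions the edges may be chosen by an adversary, and nothing is assumed about competing graphs. The main point is that the order of the attributes along walks, which the element-wise product appears to erase, can be computed back from the unordered counts.

**Related Work.** The closest result is Xiang's theorem that $G(m,1/2)$ is determined by its generalized spectrum with high probability [3]. Together with [4], it says that total walk counts identify almost all dense graphs. It is a uniqueness theorem, and it uses the independence of order $m^2$ edge variables. It has no analogue for regular graphs without attributes, since their walk counts depend only on the size and the degree.

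Other work assumes that the order along a walk is observed, as in random walk kernels [6] and adjacency–degree moments [7]. Nguyen [8] shows that recovering an *arbitrary* connected graph from the sequence of random colors seen by a random walk needs $K\gg m^{4/3}$ colors. Shotgun assembly [9] observes whole neighborhoods, and unordered counts have been studied for substrings of a string [10]. We know of no earlier proof that unordered walk counts identify typical graphs of a fixed degree $d\geq 3$ over a fixed vocabulary, even with unlimited computation.

Several ideas in the proof have precedents.

- Wang and Xu [5] relate cospectral graphs by a rational orthogonal matrix and extract an isotropic vector from each prime in its denominator. We use a function-field version of this argument and of the discriminant modules in [3].
- Making a tested condition independent of the matrix is also a step in [3], done there by Seidel switching.
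- Recovering a symmetric pencil from data on its spectral hypersurface is classical [11].
- Our localization argument uses the tree recursion of [12] and a non-Archimedean counterpart of the Sperner argument in [13].
- The final combinatorial step uses rare words as landmarks, as in scenery reconstruction [14], and the forts of zero forcing [15].

## 2 Preliminaries

**Attributed Graphs.** An attributed graph $G$ consists of a simple graph on a set $V$ of $m$ vertices, called its *skeleton*, and a map $a:V\to[K]$. Isomorphisms must preserve $a$. Let $A$ be the adjacency matrix, and let $P_\alpha$ be the diagonal projection onto the vertices with attribute $\alpha$. Put $Z(x)=\sum_\alpha x_\alpha P_\alpha$.

**N-gram Graph.** As in [1], the length of a walk is its number of vertices, counted with repetition. Define
$$p_n(x)=\sum_{\text{walks }(u_1,\dots,u_n)}x_{a(u_1)}\cdots x_{a(u_n)}=\mathbf 1^\top Z(x)\,(AZ(x))^{n-1}\mathbf 1 .$$
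The coefficient vector $c_{(n)}$ of $p_n$ counts the walks of length $n$ with each multiset of attributes. The *count statistics* are $c_{[T]}=(c_{(1)},\dots,c_{(T)})$. Given a vertex embedding matrix $W\in\mathbb R^{r\times K}$, the embedding $f_G\in\mathbb R^{Tr}$ lists the values of $p_1,\dots,p_T$ at the rows of $W$. This is the output of the algorithm in [1]. The analysis there omits walks that repeat an attribute, whereas we keep all walks.

**Tree-Like Skeletons.** Fix $d\ge3$ and $\gamma>0$, and put $R=\lfloor\gamma\log m\rfloor$ and $k=\lfloor R/400\rfloor$. A skeleton is *$(d,\gamma)$-tree-like* if all degrees lie in $[3,d]$ and every ball $B(u,R)$ induces a graph with at most one cycle. *Random attributes* are independent and uniform in $[K]$. Implied constants and exponents of running times may depend on $d,\gamma,K$.

## 3 N-gram Graph Decoding

The decoder first recovers $A$, the $P_\alpha$ and $\mathbf 1$ in an unknown basis. It then finds the vertices.

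### 3.1 Order Recovery

Consider the pencil $M(z)=Z(z)-A$ and the matrices
$$U=[\mathbf 1,M\mathbf 1,\dots,M^{m-1}\mathbf 1],\qquad \Gamma=U^\top U,\qquad C=U^{-1}MU .$$
Put $\Delta=\det U$. We will show that, with high probability, $\Delta\ne0$ and the counts give $\Gamma$, $C$ and $\pm\Delta$. The matrix $U$ itself is hidden.

We probe the pencil along finitely many lines. Let $q$ be a large constant and $t$ an indeterminate. Fix $\beta:[K]\to[q]$ with fibers as equal as possible, and set $z^0_\alpha=\beta(\alpha)^2/t$. A vector $y\in\mathbb Z^K$ with all $y_\alpha-\beta(\alpha)\in\{0,1\}$ splits $[K]$ into $2q$ *classes* according to the value of $(\beta(\alpha),y_\alpha)$. If every class has between $K/(4q)$ and $K/q$ elements, we call $\tau\mapsto z^0+\tau y$ a *test line*.

For large $K$, halving each fiber gives such a direction $y$, and it remains one when any single coordinate is toggled. So the directions of the test lines span $\mathbb Q^K$.

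Write $\Delta=\Delta_0\Delta_1$, where $\Delta_0$ collects the irreducible factors over $\mathbb Q$ that restrict to a nonzero constant on every test line. Let $\mathcal O\subseteq\mathbb Q(z)$ be the ring of fractions with denominator coprime to $\Delta_1$. For an $\mathcal O$-module $\mathcal N\subseteq\mathbb Q(z)^m$, put $\mathcal N^\vee=\{x:x^\top\Gamma\mathcal N\subseteq\mathcal O\}$. In Step 2 below, use linear coordinates in which $\Delta_1$ is monic in $z_1$ up to a constant, and take minimal polynomials over $\mathbb K=\mathbb Q(z_2,\dots,z_K)$.

> **Algorithm 1: Order Recovery.** Input: $c_{[2m]}$.
> 1. Compute $\Gamma$, $C$ and $\Delta_1$. Set $\mathcal N=\mathcal O^m$.
> 2. While $z_1$ or $C$ acts on $\mathcal N^\vee/\mathcal N$ with a minimal polynomial that is not squarefree, take a polynomial $g$ in that operator with $g\neq0$ and $g^2=0$ on $\mathcal N^\vee/\mathcal N$. Replace $\mathcal N$ by $\mathcal N+g\mathcal N^\vee$.
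> 3. Compute $\mathcal P=\{\psi\in\mathbb Q[z]^m:\deg\psi\le m^2,\ \psi/\Delta_1\in\mathcal N\}$. Each $\psi$ stands for the hidden vector $\hat\psi=U\psi/\Delta_1$.
> 4. In $\mathcal P\otimes\mathbb Q(t)$, find $m$ elements whose hidden vectors are constant on each test line and linearly independent at $z^0$.
>
> Output: the inner product, $A$, the $P_\alpha$ and $\mathbf 1$, in the basis formed by these vectors at $z^0$.

### 3.2 Vertex Recovery

For a word $\omega=(\alpha_1,\dots,\alpha_k)$, the vector $b_\omega=P_{\alpha_k}A\cdots AP_{\alpha_1}\mathbf 1$ counts the walks that spell $\omega$ according to their last vertex. If it has norm one, it is the indicator of a vertex.

> **Algorithm 2: Vertex Recovery.** Input: the output of Algorithm 1.
> 1. Collect the distinct vectors $b_\omega$, $\omega\in[K]^k$, of squared norm one.
> 2. For a collected vector $x$, subtract from $Ax$ its projection onto the span of the collection. Add the result if it has squared norm one. Repeat until nothing can be added.
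>
> Output: the matrices of $A$ and the $P_\alpha$ with respect to the collected vectors.

## 4 Theoretical Analysis

We state the guarantees here and prove them in Appendix A.

**Representation Power.** The main result concerns the count statistics.

**Theorem 1.** *For every $d\ge3$ and $\gamma>0$ there is $K_0$ such that the following holds for each fixed $K\ge K_0$. Let $G$ have any $(d,\gamma)$-tree-like skeleton on $m$ vertices, and random attributes. With probability $1-O(1/m)$:*

1. *every attributed graph with the same $c_{[2m]}$ as $G$ is isomorphic to $G$;*
2. *Algorithms 1 and 2 recover $G$ up to isomorphism from $c_{[2m]}$. They can be run in randomized polynomial time with error probability at most $2^{-m}$.*

To get some intuition, suppose that a second graph has the same counts. The two pencils are then conjugate by an orthogonal matrix $Q(z)$ of rational functions. A polynomial orthogonal matrix is constant, so the issue is whether $Q$ has poles. A pole forces an eigenvector $v$ with $v^\top P_\alpha v=0$ for every $\alpha$. On a test line the matrix sees only the classes, so these equations involve fresh randomness. This randomness suffices if all eigenspaces along the line have bounded dimension, which we prove by localization.

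The next result gives the case of typical graphs and shows that polynomially long walks are necessary.

**Theorem 2.** *Fix $d\ge3$ and a sufficiently large $K$. Let the skeleton be uniform among the graphs with a given degree sequence in $[3,d]$, and let the attributes be random. Then the conclusions of Theorem 1 hold with probability $1-o(1)$. If the skeleton is a uniform $d$-regular graph and $T\le m^{1/(K+1)}$, then $c_{[T]}$ determines $G$ with probability at most $\exp(-(d/2-1)m\log m+O(m))$.*

Some local assumption on the skeleton is also needed. Suppose it contains linearly many disjoint induced hexagons, each joined completely to one further vertex and to nothing else. For fixed $K$, one of them is monochromatic with high probability. Replacing it by two triangles changes the graph and preserves every walk count.

The guarantee passes from the counts to the embedding, with no sparsity assumption.

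**Theorem 3.** *In the setting of Theorem 1, let $T=2m$.*

1. *If $r=1$ and $W$ has independent Gaussian entries, then with probability $1-O(1/m)$ the exact real vector $f_G$ determines $G$.*
2. *If $r=(2m+1)^K$ and the entries of $W$ are independent and uniform in $\{1,\dots,m^3r\}$, then with probability $1-O(1/m)$ the graph is recovered from $f_G$ and $W$ in randomized polynomial time.*

**Prediction Power.** The analysis in [1] compares predictors on the embedding with predictors on the counts. We can now compare with arbitrary predictors on the graph. Let $\mathcal D$ be a data distribution whose graphs arise by drawing a $(d,\gamma)$-tree-like skeleton on $m$ vertices in any way and then adding random attributes. The label may depend arbitrarily on the graph. Let $\ell_{\mathcal D}$ be the risk for a loss with values in $[0,1]$.

**Theorem 4.** *Let $K\ge K_0$, $T=2m$, and let $W$ be as in Theorem 3(2). With probability $1-O(1/m)$ over $W$, for every isomorphism-invariant predictor $g$ there is a randomized predictor $g_f$ on $f_G$ with $\ell_{\mathcal D}(g_f)\le\ell_{\mathcal D}(g)+O(1/m)$. It uses polynomial time and one call to $g$.*

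## 5 Conclusion

On tree-like skeletons with random attributes from a large fixed vocabulary, the N-gram graph with $T=2m$ is lossless and efficiently invertible with high probability. In this model, the commutativity of its products costs no information.

The result concerns exact values, and we have not optimized $K_0$ or the running time. It does not cover the short walks used in practice, or real molecular skeletons with their low-degree atoms and many small rings. It remains open whether $K=2$ suffices, and where the optimal walk length lies between $m^{1/(K+1)}$ and $2m$.

## References

[1] S. Liu, M. F. Demirel, Y. Liang. N-gram graph: Simple unsupervised representation for graphs, with applications to molecules. *NeurIPS*, 2019.

[2] S. Arora, M. Khodak, N. Saunshi, K. Vodrahalli. A compressed sensing view of unsupervised text embeddings, bag-of-n-grams, and LSTMs. *ICLR*, 2018.

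[3] Z. Xiang. Almost all graphs are determined by their generalized spectrum. arXiv:2610.11047, 2026.

[4] S. O'Rourke, B. Touri. On a conjecture of Godsil concerning controllable random graphs. *SIAM J. Control Optim.*, 2016.

[5] W. Wang, C.-X. Xu. A sufficient condition for a family of graphs being determined by their generalized spectra. *European J. Combin.*, 2006.

[6] N. M. Kriege. Weisfeiler and Leman go walking: Random walk kernels revisited. arXiv:2205.10914, 2022.

[7] Z. Lu, P. Li. Adjacency-degree algebras and spectral determination of graphs. arXiv:2607.21494, 2026.

[8] T.-M. Nguyen. Graph reconstruction from the colours observed along a random walk. arXiv:2612.09407, 2026.

[9] E. Mossel, N. Ross. Shotgun assembly of labeled graphs. arXiv:1504.07682, 2015.

[10] J. Acharya, H. Das, O. Milenkovic, A. Orlitsky, S. Pan. String reconstruction from substring compositions. *SIAM J. Discrete Math.*, 2015.

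[11] A. Beauville. Determinantal hypersurfaces. *Michigan Math. J.*, 2000.

[12] R. Abou-Chacra, P. W. Anderson, D. J. Thouless. A selfconsistent theory of localization. *J. Phys. C*, 1973.

[13] J. Bourgain, C. Kenig. On localization in the continuous Anderson–Bernoulli model in higher dimension. *Invent. Math.*, 2005.

[14] M. Löwe, H. Matzinger. Scenery reconstruction in two dimensions with many colors. *Ann. Appl. Probab.*, 2002.

[15] B. Brimkov, C. Fast, I. Hicks. Computational approaches for zero forcing and related problems. *European J. Oper. Res.*, 2019.

[16] R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 1993.

[17] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.

[18] B. A. Rogozin. An estimate for concentration functions. *Theory Probab. Appl.*, 1961.

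[19] E. Kaltofen. Polynomial-time reductions from multivariate to bi- and univariate integral polynomial factorization. *SIAM J. Comput.*, 1985.

[20] J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *J. ACM*, 1980.

[21] B. Bollobás. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European J. Combin.*, 1980.

## A Complete Proofs for Theoretical Analysis

We choose $q$ large in terms of $d$ and $\gamma$, then $K$ large, and finally assume that $m$ is large.

### A.1 Preliminary

Let $\mathbb L$ be the algebraically closed field of complex Puiseux series in $t$. On $\mathbb L$, the symbol $|\cdot|$ always denotes the absolute value $|x|=2^{-\operatorname{ord}_t x}$, which satisfies $|x+x'|\le\max(|x|,|x'|)$. For vectors, $\|v\|=\max_w|v_w|$. The real Puiseux series form a real closed field $\mathbb L_0$, in which $t$ is a positive infinitesimal, and $\mathbb L=\mathbb L_0[i]$.

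We use three known facts.

- **Sign patterns [16].** Over a real closed field, $N$ polynomials of degree at most $D$ in a fixed number $b$ of variables realize $O((ND)^b)$ sign patterns.
- **Uniform convergence [17].** Suppose a family of events has at most $N'$ traces on any $2N$ points, and $N\ge2/\epsilon^2$. In $N$ independent samples, all frequencies are within $\epsilon$ of their probabilities, except with probability at most $4N'e^{-\epsilon^2N/8}$.
- **Anticoncentration [18].** A linear combination, with nonzero real coefficients, of $n$ independent Bernoulli variables with means in $[1/3,2/3]$ takes any given value with probability $O(n^{-1/2})$. The same holds for coefficients in $\mathbb L$: apply a $\mathbb Q$-linear map to $\mathbb R$ that kills none of them.

Fix $\mathcal X\subseteq\mathbb L^b=\mathbb L_0^{2b}$. A subset is *simple of degree $D$* if it equals $\{x\in\mathcal X:|f(x)|\le|g(x)|\}$ for polynomials $f,g$ over $\mathbb L_0$ of degree at most $D$. The next lemma replaces a union bound over $\mathcal X$.

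**Lemma 1.** *Fix $b$ and $j$. Let $\mathcal S_1,\dots,\mathcal S_j$ be independent random simple sets of degree $D$, each with finitely many possible values. If $\Pr(x\in\mathcal S_i)\le\rho\le1/2$ for all $x$ and $i$, then*
$$\Pr(\mathcal S_1\cap\dots\cap\mathcal S_j\ne\emptyset)=O(D^{2b}\rho^{\,j-6b}).$$

*Proof.* Any $N$ simple sets have $O((ND)^{2b})$ membership patterns. To see this, pick one point for each pattern. For a small enough rational $\epsilon>0$, the condition $|f|\le|g|$ is equivalent at these finitely many points to $t^\epsilon f^2\le g^2$. So the sign pattern bound applies.

Draw $N=\lceil\rho^{-3}\rceil$ independent copies of each $\mathcal S_i$. By uniform convergence, except with probability $O((ND)^{2b}e^{-1/(8\rho)})$, no point lies in more than $2\rho N$ copies of any $\mathcal S_i$. In that case at most $O((ND)^{2b})(2\rho N)^j$ of the $N^j$ tuples of copies have a common point. The expected fraction of such tuples is the probability to be bounded. ∎

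In a tree-like skeleton, a vertex $u$ has at least three edges, and at most two of them lead to the cycle in $B(u,R)$. So some component of $B(u,R)-u$ is a tree joined to $u$ by a single edge. This tree together with the root $u$ is a *free branch* at $u$. A vertex of the branch at depth between $1$ and $R-1$ has at least two children, and has no neighbors other than its parent and children.

A *fort* is a nonempty set $F\subseteq V$ such that no vertex outside $F$ has exactly one neighbor in $F$. The support of an eigenvector of $M(z)$ is a fort.

**Lemma 2.** *Let $F$ be a fort in a tree-like skeleton, and take a free branch at a vertex of $F$. If a vertex of $F$ at depth at most $R-2$ has a child $w$, then $w$ or a child of $w$ lies in $F$. Consequently $F$ has at least $m^{\gamma/4}$ vertices.*

*Proof.* Otherwise $w\notin F$ has exactly one neighbor in $F$. Iterating gives at least $2^{\lfloor R/2\rfloor-1}\ge m^{\gamma/4}$ vertices of $F$. ∎

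### A.2 Representation Power

Let $\mathcal I$ be the set of $z\in\mathbb L^K$ for which $M(z)$ has an eigenvector $v$ with $v^\top P_\alpha v=0$ for all $\alpha$. It is Zariski closed, being the projection of a closed subset of $\mathbb L^K\times\mathbb P^{m-1}$. Consider two conditions.

- **(C1)** No test line, with $\tau$ ranging over $\mathbb L$, meets $\mathcal I$.
- **(C2)** Every fort contains the last vertex of a walk of length $k$ whose word is spelled by no other walk.

Sections A.2.1 and A.2.2 deduce the conclusions of Theorem 1 from these conditions. Sections A.2.3–A.2.5 show that both hold with probability $1-O(1/m)$.

#### A.2.1 Uniqueness

**Lemma 3.** *Let $\pi\in\mathbb Q[z]$ be irreducible and let $x\in\mathbb Q(z)^m$. If $x$ has a pole along $\pi$, but none of the functions $x^\top M^nx$, $n\ge0$, does, then $\{\pi=0\}\subseteq\mathcal I$.*

*Proof.* Let $\nu\ge1$ be the order of the pole, and put $\tilde x=\pi^\nu x$. For a dense set of points $z^*$ of $\{\pi=0\}$, the vector $\tilde x$ is regular and nonzero at $z^*$, and all the $x^\top M^nx$ are regular there. Indeed, by Cayley–Hamilton only $n<m$ need be checked.

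Choose a polynomial $g$ over $\mathbb L$ such that $v=g(M(z^*))\tilde x(z^*)$ is an eigenvector of $M(z^*)$, with eigenvalue $\lambda$. Put $\tilde v(z)=g(M(z))\tilde x(z)$. Then
$$\tilde v^\top(M-\lambda)\tilde v=\pi^{2\nu}\,x^\top g(M)^2(M-\lambda)x .$$
Differentiate with respect to $z_\alpha$ at $z^*$. The right side gives zero. The left side gives $v^\top P_\alpha v$, because $(M(z^*)-\lambda)v=0$. So $z^*\in\mathcal I$, and $\mathcal I$ is closed. ∎

**Lemma 4.** *Under (C2), Algorithm 2 collects exactly the standard basis vectors.*

*Proof.* For any attributed graph, induction shows that each collected vector has nonnegative integer entries and norm one. So it is a standard basis vector. At termination, no collected vertex has exactly one uncollected neighbor. If any vertices are uncollected, they therefore form a fort. By (C2), Step 1 collected a vertex of this fort, a contradiction. ∎

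**Lemma 5.** *Assume (C1) and (C2). Let $G'$ be an attributed graph on $m$ vertices with pencil $M'$. Suppose that $Q\in\mathbb Q(z)^{m\times m}$ satisfies $Q^\top Q=I$, $MQ=QM'$ and $Q\mathbf 1=\mathbf 1$. Then $Q$ is regular at $z^0$, and $Q_0=Q(z^0)$ is the permutation matrix of an isomorphism $G'\to G$. If $M'=M$, then $Q_0=I$.*

*Proof.* The $i$-th column $x$ of $Q$ satisfies $x^\top M^nx=(M'^n)_{ii}$, which is a polynomial. By Lemma 3 and (C1), the least common denominator of $Q$ has no zero on a test line. So on each test line the entries of $Q$ lie in $\mathbb Q(t)[\tau]$.

The squares of the entries in a column sum to $1$, and a sum of nonzero squares in $\mathbb Q(t)$ is nonzero. Comparing leading coefficients in $\tau$ shows that $Q$ equals $Q_0$ on every test line.

Now compare coefficients in $M(z^0+\tau y)Q_0=Q_0M'(z^0+\tau y)$. Since the directions span $\mathbb Q^K$, we get $P_\alpha Q_0=Q_0P'_\alpha$ for all $\alpha$, and then $AQ_0=Q_0A'$. Thus the isometry $Q_0$ carries each step of Algorithm 2 on $G'$ to the same step on $G$. The first run collects only standard basis vectors, and the second collects all of them. So $Q_0$ is a permutation matrix. If $M'=M$, it fixes every collected vector. ∎

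**Proof of Theorem 1(1), given (C1) and (C2).** We first show that $\Delta\neq0$. Let $\Pi$ be the orthogonal projection onto the column space of $U$, which exists because $\mathbb Q(z)$ is formally real. This space contains $\mathbf 1$ and is invariant under the symmetric matrix $M$. So Lemma 5 applies to $Q=2\Pi-I$ with $M'=M$, and gives $Q_0=I$. The trace of $Q$ is the constant $2\operatorname{rank}U-m$. Hence $\operatorname{rank}U=m$.

Next, the counts determine the moments $\mu_n=\mathbf 1^\top M^n\mathbf 1$. The polynomial $p_1$ gives $m$. By Cayley–Hamilton the sequence $(p_n)$ obeys a linear recurrence of order $m$. So its first $2m$ terms determine the rational function
$$\sum_{n\ge1}p_n(x)\lambda^{n-1}=\mathbf 1^\top(Z(x)^{-1}-\lambda A)^{-1}\mathbf 1. \tag{1}$$
Setting $\lambda=1$ and $x_\alpha=1/(z_\alpha-s)$ gives $\mathbf 1^\top(M(z)-s)^{-1}\mathbf 1=-\sum_n\mu_ns^{-n-1}$.

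The entries of $U^\top U$ and $U^\top MU$ are moments. So if $G'$ has the same counts as $G$, then $U'^\top U'=U^\top U$ and $U'^\top M'U'=U^\top MU$. It follows that $U'$ is invertible and that $Q=UU'^{-1}$ satisfies the hypotheses of Lemma 5. ∎

#### A.2.2 Correctness and Cost of the Decoder

**Proof of Theorem 1(2), given (C1) and (C2).**

*Step 1.* The moments give $\Gamma$, $C=\Gamma^{-1}U^\top MU$ and $\Delta^2=\det\Gamma$. Computing (1) and these matrices is linear algebra over polynomials in a fixed number of variables. It takes polynomial time, as does factoring $\Delta^2$ [19].

*Step 2.* Call an $\mathcal O$-module $\mathcal N$ *admissible* if $\mathcal O^m\subseteq\mathcal N\subseteq\mathcal N^\vee$ and $C\mathcal N\subseteq\mathcal N$. Since $C$ is a companion matrix with polynomial entries, $\mathcal O^m$ is admissible. So is $\mathcal L=U^{-1}\mathcal O^m$, which satisfies $\mathcal L^\vee=\mathcal L$.

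Every admissible $\mathcal N$ lies in $\mathcal L$. Indeed, for $x\in\mathcal N$ we have $(Ux)^\top M^n(Ux)=x^\top\Gamma C^nx\in\mathcal O$. Each irreducible factor of $\Delta_1$ has a zero on a test line, hence outside $\mathcal I$. So Lemma 3 gives $Ux\in\mathcal O^m$.

The ring $\mathcal O$ is a principal ideal domain. Hence $\Gamma$ induces a perfect pairing on $\mathcal N^\vee/\mathcal N$ with values in $\mathbb Q(z)/\mathcal O$, for which $z_1$ and $C$ are self-adjoint. If $g^2=0$, the pairing vanishes on the image of $g$. So each iteration produces a strictly larger admissible module.

At termination, $z_1$ and $C$ commute and have squarefree minimal polynomials. Thus $\mathcal N^\vee/\mathcal N$ is a semisimple $\mathbb K[z_1,C]$-module. Let $\Pi$ be a module projection with kernel $\mathcal L/\mathcal N$, and let $\Pi^*$ be its adjoint. The kernel equals its own orthogonal complement, so $\Pi\Pi^*=0$. Therefore $\sigma=\Pi-\frac12\Pi^*\Pi$ satisfies
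$$\sigma^*\sigma=0,\qquad \Pi\sigma=\Pi .$$
By the first identity, the preimage of $\operatorname{im}\sigma$ in $\mathcal N^\vee$ is admissible, and so it lies in $\mathcal L$. By the second, $\Pi=0$. Hence $\mathcal N^\vee=\mathcal L$, and $\mathcal N=\mathcal L$.

*Steps 3 and 4.* It follows that every hidden vector $\hat\psi$ is a polynomial vector. The columns of $\operatorname{adj}U$ belong to $\mathcal P$. Their hidden vectors are $\Delta_0$ times the standard basis vectors, so the elements sought in Step 4 exist. To find them, note that we can compute
$$\hat\psi^\top\hat\psi'=\frac{\psi^\top\Gamma\psi'}{\Delta_1^2},\qquad \hat\psi^\top M\hat\psi'=\frac{\psi^\top\Gamma C\psi'}{\Delta_1^2},\qquad \mathbf 1^\top\hat\psi=\frac{(\Gamma\psi)_1}{\Delta_1}. \tag{2}$$
Suppose that the hidden vectors of a subspace have degree at most $n$ on a test line, where $n\ge1$. The coefficient of $\tau^{2n}$ in $\hat\psi^\top\hat\psi'$ is the inner product of their $\tau^n$-coefficients. The radical of this bilinear form consists exactly of the elements of degree below $n$.

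Repeating this over all degrees and lines leaves the elements that are constant on every test line. Their Gram matrix at $z^0$ lets us select a basis. In that basis, (2) gives the inner product, $\mathbf 1$, $M(z^0)$ and each $Z(y)$, and hence $A$ and the $P_\alpha$. By Lemma 4, Algorithm 2 then returns $G$. It examines $K^k=m^{O(1)}$ words.

*Cost.* All modules in Step 2 lie between $\mathcal O^m$ and $\Delta_1^{-2}\mathcal O^m$. They correspond to subspaces of a $\mathbb K$-vector space of dimension at most $m^3$. So Step 2 uses polynomially many field operations and zero tests in $\mathbb K$. The same holds in $\mathbb Q(t)$ for Step 4 and Algorithm 2.

Each quantity tested is a rational function of degree at most $2^{\mathrm{poly}(m)}$. By the Schwartz–Zippel lemma [20], replacing the indeterminates by random integers with $\mathrm{poly}(m)$ bits changes no test, except with exponentially small probability.

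One such run of Step 2 yields a specialization of the $\mathbb K$-linear equations defining $\mathcal P$. The specialized equations hold on $\mathcal P$, and they exclude any given $\psi\notin\mathcal P$ except with exponentially small probability. So polynomially many independent runs cut out $\mathcal P$.

What remains is a computation of polynomial length over $\mathbb Q$ whose output depends only on zero tests. Its numbers have at most $2^{\mathrm{poly}(m)}$ bits. It can therefore be run modulo a random prime with $\mathrm{poly}(m)$ bits, again with exponentially small error. ∎

#### A.2.3 Bounded Multiplicity

Fix a test line, with direction $y$. The goal of this section is the following.

**Proposition 6.** *Let $\kappa=19^2(38d+1)$. With probability $1-O(1/m)$,*
$$\dim\ker M(z^0+\tau y+s\mathbf 1)\le\kappa\quad\text{for all }s,\tau\in\mathbb L .$$

Given $(s,\tau)$, choose $h$ with $\max(|h/t|,|h\tau|)=1$. Then $0<|h|<1$. If $|hs|>1$, the term $sI$ dominates and the matrix is invertible. So it suffices to treat
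$$\mathcal E=\{(s,\tau,h)\in\mathbb L^3:\max(|h/t|,|h\tau|)=1,\ |hs|\le1\}.$$
For $E\in\mathcal E$, write $H=hM(z^0+\tau y+s\mathbf 1)=\operatorname{diag}(\zeta_w)-hA$, where
$$\zeta_w=(h/t)\,\beta(a(w))^2+h\tau\, y_{a(w)}+hs .$$
The $\zeta_w$ are independent and satisfy $|\zeta_w|\le1$. For each of the two values of $y_\alpha-\beta(\alpha)$, the constant term of $\zeta_w$ is a nonconstant polynomial in $\beta$ of degree at most two. So at most four classes share a constant term. With $\theta=8/q$, this gives
$$\Pr(|\zeta_w-x|<1)\le\theta/2\quad\text{for all }x\in\mathbb L. \tag{3}$$
We assume $d\theta\le1/2$ and put $\delta=|h|^2$. In Lemmas 7–9, the parameter $E$ is fixed.

**Lemma 7.** *Take a finite rooted tree with at most $d$ children per vertex. Let the $\zeta_w$ be independent with $|\zeta_w|\le1$. Assume that they satisfy (3) at internal vertices and are uniform in $[0,1]\subset\mathbb C$ at the leaves. Define*
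$$Y_w=\zeta_w-\sum_{w'\text{ child of }w}X_{w'},\qquad X_w=h^2/Y_w .$$
*Then for all $x\in\mathbb L$ and integers $n\ge0$,*
$$\text{(i) }\Pr(|Y_w-x|<\delta^n)\le\theta^{n+1},\qquad\text{(ii) }\Pr(|X_w-x|<\delta^n)\le\theta^n .$$

*Proof.* We use induction on the height of $w$. Note that (i) makes $Y_w$ nonzero almost surely. Let $\Sigma$ be the sum over the children of $w$. We first claim that
$$\Pr(|\Sigma-x'|<\epsilon)\le d\theta^{n+1}\quad\text{if }\epsilon\le|x'|\text{ and }\epsilon\delta/|x'|^2\le\delta^n. \tag{4}$$
On this event some child $w'$ has $|X_{w'}|\ge|x'|$. Fix the other children. Any two values $Y,Y'$ of $Y_{w'}$ compatible with both conditions satisfy $|Y-Y'|=\delta|X-X'|/|XX'|<\delta^n$. So (i) for the children gives (4).

For (i), the probability is zero at a leaf. Otherwise condition on $\zeta_w$. If $|\zeta_w-x|\ge1$, then (4), with $n+1$ in place of $n$, gives the bound $d\theta^{n+2}$. The other case has probability at most $\theta/2$, and there (ii) for one child gives $\theta^n$. The total is at most $\theta^{n+1}$.

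For (ii) we may assume $n\ge1$. If $|x|<\delta^n$, the event implies $|Y_w|>\delta^{1-n}\ge1$. Then some child has $|Y_{w'}|<\delta^n$, which has probability at most $d\theta^{n+1}$.

If $|x|\ge\delta^n$, the event implies $|Y_w-h^2/x|<\epsilon$, where $\epsilon=\delta^{n+1}/|x|^2$. For $|x|\ge\delta$ we have $\epsilon\le\delta^{n-1}$, and (i) applies. For $|x|<\delta$, condition on $\zeta_w$ and put $x'=\zeta_w-h^2/x$. Then $|x'|=\delta/|x|$, and (4) gives $d\theta^{n+1}\le\theta^n$. ∎

Call $u$ *cyclic* if $B(u,4k)$ does not induce a tree. A noncyclic vertex $u$ is *resonant* at $E$ if there is a vector $v$ with
$$\|v\|\le1,\qquad|v_u|\ge|h|^{2k},\qquad|(Hv)_w|\le|h|^{4k}\ \text{ for all }w\in B(u,4k-1).$$
This event depends only on the attributes in $B(u,4k)$.

**Lemma 8.** *A noncyclic vertex is resonant with probability at most $(32d^4\theta)^k$.*

*Proof.* Root the ball at $u$. Let $\tilde H$ be the restriction of $H$ to the ball, with the diagonal entries at the leaves replaced by auxiliary uniform variables as in Lemma 7. For the path $u=w_0,\dots,w_n=w$, put $g_w=h^n/(Y_{w_0}\cdots Y_{w_n})$. The recursion shows that $\tilde Hg$ is the indicator of $u$. Therefore
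$$v_u=\sum_wg_w(\tilde Hv)_w. \tag{5}$$

Fix a path $w_0,\dots,w_{4k}$ to a leaf. Let $n_i\ge0$ be the least integer with $|Y_{w_i}|\ge\delta^{n_i}$. For $i<4k$, the sum $Y_{w_i}+X_{w_{i+1}}$ is the variable $Y$ of $w_i$ in the tree with the branch at $w_{i+1}$ removed. It is independent of that branch, and $w_i$ still has a child.

Exposing the path from the leaf upward, Lemma 7 gives $\Pr(n_i\ge k_i\text{ for all }i)\le\theta^{\sum k_i}$ for any integers $k_i\geq0$. Hence $\Pr(\sum n_i\ge k)\le\binom{5k}{k}\theta^k\le(32\theta)^k$.

There are at most $d^{4k}$ leaves. So outside an event of probability $(32d^4\theta)^k$, we have $|g_w|<|h|^{\operatorname{dist}(u,w)-2k}$ for all $w$. For a vector witnessing resonance, $|(\tilde Hv)_w|$ is at most $|h|^{4k}$ at internal vertices and at most $1$ at leaves. Every term of (5) is then smaller than $|h|^{2k}$, a contradiction. ∎

Let $u\in\Lambda\subseteq B(u,R-2)$. Call $(u,\Lambda)$ a *trap* at $E$ if there is a vector $\phi$ supported in $\Lambda$ with $\|\phi\|\le1$, $|\phi_u|\ge1$ and $\|H\phi\|\le|h|^{2k}$. This event depends only on the attributes in $\Lambda$. The set $\Lambda$ may contain a cycle.

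**Lemma 9.** *A pair $(u,\Lambda)$ is a trap with probability at most $(2d)^R\theta^k$.*

*Proof.* Let $\phi$ be a witness, and take a free branch at $u$. Suppose a vertex $u'$ of the branch has $|\phi_{u'}|>|h|^k$, and let $w$ be a child of $u'$. The term $h\phi_{u'}$ in $(H\phi)_w$ exceeds $|h|^{2k}$, so another term must be at least as large. Thus $w$ or a child of $w$ has $|\phi|\ge|h||\phi_{u'}|$.

Repeat this from $u$ until the value is at most $|h|^k$. This must happen, because the depth increases and we stay in $\Lambda$. No step loses more than a factor $|h|$. So we obtain vertices $w_0,\dots,w_{k-1}$, in order along a path from $u$, with
$$|h|^{i+1}<|\phi_{w_i}|\le|h|^i. \tag{6}$$
There are at most $(2d)^R$ possible sequences.

Fix a sequence and all attributes off it. Suppose two assignments on the sequence have witnesses $\phi,\phi'$ satisfying (6). Since $H$ and $H'$ are symmetric,
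$$\Big|\sum_i(\zeta_{w_i}-\zeta'_{w_i})\phi_{w_i}\phi'_{w_i}\Big|=|\phi'^\top H\phi-\phi^\top H'\phi'|\le|h|^{2k}.$$
Suppose also that the assignments agree before position $i$. If $|\zeta_{w_i}-\zeta'_{w_i}|=1$, then the $i$-th term exceeds $|h|^{2i+2}$, while the later terms and the right side do not. This is impossible.

So the earlier attributes confine $\zeta_{w_i}$ to one open unit disc. By (3), the fixed sequence admits a witness with probability at most $\theta^k$. ∎

**Proof of Proposition 6.** Choose $q$ so large that the bounds in Lemmas 8 and 9 are at most $m^{-70}$.

*The events are simple sets.* Each event says that some $v$ satisfies $\|\Theta v\|\le|h|^n$ and $|v_u|\ge|h|^{n'}$. Here $n,n'\le4k$, and $\Theta$ stacks $h^nI$ on a submatrix of $H$. Let $\Theta^\dagger$ be its conjugate transpose.

By Cauchy–Schwarz over $\mathbb L_0$, the maximum of $v_u\bar v_u/(v^\dagger\Theta^\dagger\Theta v)$ is $((\Theta^\dagger\Theta)^{-1})_{uu}$. Also $|x^\dagger x|=\|x\|^2$. So the event is
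$$|((\Theta^\dagger\Theta)^{-1})_{uu}|\ge|h|^{2n'-2n}.$$
By Cramer's rule it defines a simple subset of $\mathcal E$ of degree at most $m^2$.

Apply Lemma 1 with $b=3$ and $j=19$. It shows that *any 19 such events that depend on disjoint vertex sets occur at a common $E$ with probability $O(m^{-58})$.*

*Small regions.* For a set $S$ of at most 18 vertices, let $\Lambda_S$ be the graph induced on the union of the balls $B(u,8k+1)$ with $u\in S$ and the balls $B(u,1)$ with $u$ cyclic. We claim that any two vertices in a component of $\Lambda_S$ are within distance $R-2$ in the skeleton.

Two cyclic vertices within distance $R-4k$ have the same cycle in their $4k$-balls, so they are within distance $8k$. In particular, being within distance $8k$ is an equivalence relation on cyclic vertices. In a chain of distinct touching balls of $\Lambda_S$, consecutive centers of the second kind are within distance $18(16k+3)+3\le R-4k$. So all cyclic vertices in a component are within distance $8k$ of one another.

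The component is therefore covered by 19 balls of radius $8k+1$, and distances between its vertices are at most $19(16k+3)\le R-2$. This proves the claim. It follows that each component contains at most one cycle.

*Two likely events.* By union bounds over $O(m^{19})$ and $O(m^{56})$ choices, the following hold for all $E\in\mathcal E$ with probability $1-O(1/m)$.

- (a) There are no 19 resonant vertices at pairwise distance greater than $8k$.
- (b) There are no 19 traps $(u_i,\Lambda_i)$ in which the $\Lambda_i$ are distinct components of a graph obtained from some $\Lambda_S$ by deleting at most 19 edges.

Assume both, and fix $E$. Let $S$ be a maximal set of resonant vertices at pairwise distance greater than $8k$. By (a) it has at most 18 elements. If $Hv=0$ and $\|v\|\le1$, then $|v_w|<|h|^{2k}$ unless $w$ is cyclic or within distance $8k$ of $S$. In particular, this bound holds outside $\Lambda_S$, and at both ends of every edge leaving $\Lambda_S$.

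*A large kernel gives 19 traps.* Suppose that $\dim\ker H\ge\kappa$. Take a basis matrix of the kernel and a maximal minor of largest absolute value. Cramer's rule gives a basis $v^1,v^2,\dots$ with $\|v^i\|\le1$, and *pivots* $u_1,u_2,\dots$, such that $v^i$ is $1$ at $u_i$ and $0$ at the other pivots. All pivots lie in $\Lambda_S$.

Restricting $v^i$ to the component of $u_i$ witnesses a trap. So by (b), fewer than 19 components contain pivots, and one of them contains at least $19(38d+1)$.

Delete at most one edge to make this component a tree, and root it. A minimal rooted subtree with more than 38 pivots has at most $38d+1$ of them. Cut off such a subtree 18 times. This leaves 19 pieces, each with more than 38 pivots.

The deleted edges have at most 38 endpoints. So for each piece, some nontrivial combination of the $v^i$ with pivots in that piece vanishes at all these endpoints. Scale it so that a coefficient of largest absolute value is $1$, and restrict it to the piece. Every edge leaving the piece is either deleted or leaves $\Lambda_S$. So the restriction witnesses a trap. The 19 traps contradict (b). ∎

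#### A.2.4 Verifying (C1)

There are boundedly many test lines, so fix one. Write $M_{s,\tau}=M(z^0+\tau y+s\mathbf 1)$. The line meets $\mathcal I$ exactly when some $M_{s,\tau}$ has a nonzero kernel vector $v$ with $v^\top P_\alpha v=0$ for all $\alpha$.

Put $b=\kappa+2$ and $J=6b+\lceil8(2b+1)/\gamma\rceil$. Divide each class into $J$ groups, indexed by $[J]$, of sizes as equal as possible. For large $K$, each group has at least two values. Mark half of the values in each group, rounding down. We expose the attributes in three rounds.

*Round 1: classes.* These determine every $M_{s,\tau}$. Assume the conclusion of Proposition 6. For each completion of the attributes for which the line meets $\mathcal I$, fix one witness $(s,\tau,v)$. This gives a finite list that depends only on the classes.

All kernels have dimension at most $\kappa$. So generic $N_1,N_2\in\mathbb L^{m\times\kappa}$ make $M_{s,\tau}+N_1N_2^\top$ invertible for every listed witness. Define
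$$\Phi(s,\tau,\xi)=\operatorname{adj}(M_{s,\tau}+N_1N_2^\top)\,N_1\xi,\qquad\xi\in\mathbb L^\kappa .$$
This is a polynomial map of degree at most $m$ on $\mathbb L^b$. Each listed $v$ equals $\Phi(s,\tau,\xi)$ for $\xi=N_2^\top v/\det(M_{s,\tau}+N_1N_2^\top)$. Let $\mathcal X$ be the finite set of these parameters.

*Round 2: group indices.* By the sign pattern bound, the vectors $\Phi(x)$, $x\in\mathcal X$, have only $m^{O(1)}$ distinct supports. Each support is a fort, so it has at least $m^{\gamma/4}$ vertices by Lemma 2. Each vertex independently receives each index with probability at least $1/(2J)$. By the Chernoff bound, with probability $1-O(1/m)$, every support has at least $m^{\gamma/4}/(4J)$ vertices of every index. Assume this.

*Round 3: marks.* For $i\in[J]$, put
$$\mathcal S_i=\Big\{x\in\mathcal X:\sum_{w\text{ marked, of index }i}\Phi_w(x)^2=0\Big\}.$$
These are independent simple sets of degree $4m$. Each vertex is marked independently with probability in $[1/3,1/2]$. So anticoncentration gives $\Pr(x\in\mathcal S_i)=O(m^{-\gamma/8})$.

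Each displayed sum is a sum of some of the forms $v^\top P_\alpha v$ at $v=\Phi(x)$. Hence, if the line meets $\mathcal I$, the parameter of the chosen witness lies in every $\mathcal S_i$. By Lemma 1 this has probability
$$O\big(m^{2b}\,m^{-\gamma(J-6b)/8}\big)=O(1/m).\qquad∎$$

#### A.2.5 Verifying (C2)

Call a vertex *clean* if its neighbors have pairwise different attributes. For large $K$, the following hold with probability $1-O(1/m)$.

- (c) No path $(u_1,\dots,u_k)$ and walk $(u'_1,\dots,u'_k)$ with $u_i\ne u'_i$ for all $i$ spell the same word.
- (d) In every connected set of at least $k$ vertices, fewer than a quarter are unclean.

For (c), the pairs $u_iu'_i$ form a graph with at least $k$ non-isolated vertices. So they impose at least $k/2$ independent equalities, and the failure probability is at most $m^2d^{2k}K^{-k/2}$.

For (d), there are at most $m(ed)^n$ connected sets of size $n$. Among any $n/4$ vertices, at least $n/(4d^2+4)$ have pairwise disjoint neighborhoods. These are unclean independently, each with probability at most $d^2/K$. So the failure probability is at most $\sum_{n\ge k}m(2ed)^n(d^2/K)^{n/(4d^2+4)}$.

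Assume (c) and (d). A path of $k$ clean vertices is the only walk that spells its word. Indeed, by (c) any such walk agrees with the path at some position, and cleanness propagates the agreement in both directions. So it suffices to show that every fort $F$ contains an end of such a path.

Suppose it does not, and take a free branch at a vertex of $F$. By Lemma 2, the branch contains a descending path of $k$ vertices, starting at depth $1$ or $2$, with at least half of its vertices in $F$. Let $F_0$ be the set of its vertices in $F$.

Let $S_0$ consist of all vertices on descending clean paths that start in $F_0$. These paths have fewer than $k$ vertices, so they stay at depth less than $R$. Let $S_1$ consist of $F_0$ and all children of vertices in $S_0$.

The set $S_1$ contains $S_0$ and is at least twice as large. Every clean vertex of $S_1$ lies in $S_0$, so at least half of $S_1$ is unclean. Adding the rest of the original path at most doubles $S_1$, and produces a connected set of at least $k$ vertices. This contradicts (d). The proof of Theorem 1 is complete. ∎

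#### A.2.6 Random Skeletons and Embeddings

**Proof of Theorem 2.** Take $\gamma=1/(5\log d)$, and use the configuration model, which is simple with probability bounded away from zero [21]. Exposing a ball of radius $R$ and its induced edges uses $O(d^R)$ pairings. Each closes a cycle with probability $O(d^R/m)$. So the ball has more than one cycle with probability $O(d^{4R}/m^2)=O(m^{-6/5})$. The skeleton is thus tree-like with probability $1-o(1)$, and Theorem 1 applies.

For the second statement, $c_{[T]}$ has at most $(T+1)^K$ entries, each an integer in $[0,md^T]$. For $T\le m^{1/(K+1)}$ it therefore takes $e^{O(m)}$ values, and at most that many isomorphism classes are determined by it. There are $\exp(\frac d2m\log m-O(m))$ graphs on $V$ that are $d$-regular [21], and each isomorphism class involves at most $m!$ of them. The bound follows. ∎

**Proof of Theorem 3.** In (1), the entries of $W$ are almost surely algebraically independent. So the value $p_n(W)$ determines the integer polynomial $p_n$.

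In (2), the values of $p_n$ at the rows of $W$ form a linear system for $c_{(n)}$ with at most $r$ unknowns. Distinct monomials are linearly independent, so a maximal minor of this system is a nonzero polynomial in $W$. Its degree is at most $2mr$, so it vanishes with probability at most $2/m^2$ [20]. Hence, with probability at least $1-4/m$, all $2m$ systems have full column rank, and they can be solved in polynomial time.

In both cases Theorem 1 completes the proof. ∎

### A.3 Prediction Power

**Proof of Theorem 4.** Take $W$ for which the $2m$ systems above have full column rank. Let $g_f$ solve them, run the decoder with a polynomial time limit, and apply $g$ to the result. Conditionally on any skeleton, the result is isomorphic to $G$ with probability $1-O(1/m)$. In that case $g_f(f_G)=g(G)$. Otherwise the loss increases by at most one. ∎
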